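\documentclass[a4paper]{article}
\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence and divergence of penalty methods for tame nonlinear semidefinite programming problems: an exact criterion for stagewise gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence theorems for penalty methods in degenerate nonlinear semidefinite programming usually describe accumulation points and leave open whether there is a single limit. We study how the answer depends on the way the penalty parameter is raised. Consider the gradient flow of a smooth penalty function. In stage $k$, the parameter is multiplied by a fixed factor, at a constant logarithmic rate, over a time $R_k\ge1$, and is then held until the stage has lasted $T_k$. We prove that all bounded trajectories of all problems with semialgebraic $C^2$ data converge if and only if $\liminf R_k^{1/k}=\limsup T_k^{1/k}$. We also give a polynomial problem with one linear constraint on which the usual warm-started penalty method, with subproblems solved accurately by the gradient flow, alternates between two solutions. The main tool extends the theorem of \L ojasiewicz and Kurdyka: every bounded solution of $\dot x=-\nabla_xF(t,x)$ has finite length if $F$ is $C^1$ and definable in an arbitrary o-minimal structure. Finally, for definable $C^3$ data and a feasible starting point, we present a single-loop penalty method whose iterates, if bounded, converge with finite length to a point satisfying the second-order CAKKT2 conditions. No constraint qualification is assumed.
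\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the nonlinear semidefinite programming problem (NSDP)
\begin{align}\label{NSDP}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\qquad\text{subject to}\quad g(x)=0,\quad G(x)\succeq O,
\end{align}
where $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and $G\colon\R^n\to\Sym^d$ are of class $C^2$, and $\Sym^d$ is the space of real symmetric matrices of order $d$. Yamakawa~\cite{Ya25} showed that the penalty function
\begin{align*}
\F(x;\gamma)\coloneqq f(x)+\gamma\Pen(x),\qquad \Pen(x)\coloneqq\tfrac12\|g(x)\|^2+\tfrac14{\rm tr}\big([-G(x)]_+^4\big),
\end{align*}
is of class $C^2$. He used it in a method that minimizes $\F(\cdot;\gamma)$ approximately, multiplies $\gamma$ by a constant when necessary, and restarts from the last point. Without any constraint qualification (CQ), its accumulation points satisfy the second-order sequential condition AKKT2 of~\cite{LiYaFu25}, and also CAKKT2 under a \L ojasiewicz-type inequality. Like the first-order results of~\cite{AnHaVi20}, this does not say that the iterates converge.

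For a fixed function, convergence is a consequence of tameness. Bounded gradient trajectories have finite length if the function is analytic~\cite{Lo84} or definable in an o-minimal structure~\cite{Ku98}, and descent methods inherit this property~\cite{AbMaAn05}. The argument extends to constrained methods when regularity assumptions allow a bounded penalty parameter~\cite{BoPa16,BoSaTe18,LiDeWaWe26}. If $\gamma\to\infty$, however, the function keeps changing and has no finite limit. Convergence of such time-dependent flows is known under convexity and further hypotheses~\cite{AtCz10,CoCo02}, and for a fixed analytic function with a rapidly decaying perturbation~\cite{HuTa01}. For definable smoothing families, Schechtman~\cite{Sc24} describes the accumulation points. Tao~\cite{Ta26} proves whole-sequence convergence of a variable-smoothing splitting method under conditions on its schedule. We know of no published result that covers arbitrary tame time dependence, or that gives a necessary and sufficient condition on the penalty schedule.

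This paper proves four results, none of which assumes convexity, a CQ, or isolated solutions.
\begin{itemize}
\item[(a)] If $F(t,x)$ is $C^1$ and definable in any o-minimal structure, then every bounded solution of $\dot x=-\nabla_xF(t,x)$ has finite length (Theorem~\ref{thm:length} and Corollary~\ref{cor:length}). The functions $F(t,\cdot)$ need not converge, be monotone in $t$, or have uniformly bounded gradients.
\item[(b)] For the stagewise schedules~\eqref{schedule}, with raising times $R_k\ge1$ and stage lengths $T_k\ge R_k$, all bounded penalty gradient trajectories of all semialgebraic $C^2$ problems converge if and only if $\liminf R_k^{1/k}=\limsup T_k^{1/k}$ (Theorem~\ref{thm:criterion}). For example, $R_k=T_k=2^k$ guarantees convergence, whereas $R_k=1$, $T_k=2^k$ does not.
\item[(c)] There is a polynomial problem in three variables with one linear constraint on which the warm-started penalty method has two accumulation points, when its subproblems are solved accurately by the gradient flow (Theorem~\ref{thm:poly}).
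\item[(d)] For tame $C^3$ data and a feasible starting point, the iterates of Algorithm~\ref{algo}, if bounded, have finite length and converge to a CAKKT2 point (Theorem~\ref{thm:algo}).
\end{itemize}

Several ingredients are borrowed. The curve of points of least slope comes from~\cite{Ku98}. Lemma~\ref{lem:speed} is a variant of the principle of Daniilidis and Drusvyatskiy~\cite{DaDr17} that bounded tame sets move with integrable speed. Bounded control functions obtained by rescaling the objective appear in~\cite{KuMoPa00}. The step that we add is inequality~\eqref{samelevel}, which compares two points on the same level set and therefore survives any rescaling. Our counterexamples use the ratchet mechanism known in physics~\cite{Re02}.

Section~\ref{sec:pre} collects definitions and known facts. Section~\ref{sec:length} proves (a), Section~\ref{sec:schedule} proves (b) and (c), and Section~\ref{sec:method} proves (d). Section~\ref{sec:conclusion} concludes.

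\section{Preliminaries}\label{sec:pre}
\subsection{Mathematical notation}
For $X\in\Sym^d$, we denote by $[X]_+$ its positive semidefinite part, by $X^\dagger$ its Moore--Penrose inverse, and by $\lambda_{\min}(X)$ its least eigenvalue. Norms are Euclidean or Frobenius norms. The letters $C$ and $c$ stand for positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For a function $H(\tau,x)$, the symbols $\partial H$ and $\nabla H$ denote its derivative in $\tau$ and its gradient in $x$.

\subsection{Optimality conditions}
Let $\mathcal S$ be the feasible set of~\eqref{NSDP}, and let $L(x,y,Z)\coloneqq f(x)-\langle g(x),y\rangle-\langle G(x),Z\rangle$.

\begin{definition}[\cite{LiYaFu25}]
A point $\bar x\in\mathcal S$ is a CAKKT2 point if there are $x_k\to\bar x$, $y_k\in\R^m$, $Z_k\succeq O$, and positive $\eps_k\to0$ such that $\nabla_xL(x_k,y_k,Z_k)\to0$, $G(x_k)Z_k+Z_kG(x_k)\to O$, and, for large $k$,
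\begin{align}\label{second}
h^\top\nabla^2_{xx}L(x_k,y_k,Z_k)h+2\big\langle Z_k,({\rm D}G(x_k)h)\,G(x_k)^\dagger\,({\rm D}G(x_k)h)\big\rangle\ge-\eps_k\|h\|^2
\end{align}
whenever $\nabla g(x_k)^\top h=0$ and $U_k^\top({\rm D}G(x_k)h)U_k=O$. Here the columns of $U_k$ are orthonormal eigenvectors for the $\dim\ker G(\bar x)$ smallest eigenvalues of $G(x_k)$.
\end{definition}

\begin{lemma}[\cite{Ya25}]\label{lem:source}
Let $x_k\to\bar x\in\mathcal S$ and $\gamma_k>0$. If $\nabla\F(x_k;\gamma_k)\to0$, $\liminf\lambda_{\min}(\nabla^2\F(x_k;\gamma_k))\ge0$, and $\gamma_k\Pen(x_k)\to0$, then $\bar x$ is a CAKKT2 point.
\end{lemma}
\noindent
Indeed, $y_k=-\gamma_kg(x_k)$ and $Z_k=\gamma_k[-G(x_k)]_+^3$ give $\nabla_xL=\nabla\F$ and $\|G(x_k)Z_k\|\le4\gamma_k\Pen(x_k)$, and~\eqref{second} is \cite[Lemma~6]{Ya25}.

An orthogonally invariant function on $\Sym^d$ is $C^3$ if its restriction to the diagonal matrices is $C^3$~\cite{Sy85}. Hence $\Pen$ is $C^3$ whenever $g$ and $G$ are.

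\subsection{Definable functions}
We fix an o-minimal structure on the real field, and ``definable'' refers to it. The data of~\eqref{NSDP} are called \emph{tame} if their restrictions to balls are definable. For suitable structures, this includes all semialgebraic and all real analytic data. We use the following standard facts~\cite{DrMi96}.
\begin{itemize}
\item \emph{Monotonicity.} A definable function of one variable $\tau$ is $C^1$ and monotone for large $\tau$. A positive semialgebraic one is asymptotic to $c\tau^a$ with $a$ rational.
\item \emph{Choice.} A definable family of nonempty sets has a definable selection.
\item \emph{Cell decomposition.} Let finitely many definable sets of pairs $(\tau,r)\in\R^2$, and definable maps on them, be given. For large $\tau$, finitely many disjoint graphs of definable $C^1$ functions $r=p(\tau)$ cut the plane into open \emph{strips}, in such a way that each set is a union of graphs and strips and each map is $C^1$ on the strips in its domain.
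\end{itemize}
A \emph{drift} is a positive definable function $V(\tau)$ that is integrable at $+\infty$. By monotonicity, every drift satisfies $\tau V(\tau)\to0$, and a semialgebraic drift is $O(\tau^{-1-\delta})$ for some $\delta>0$. If $z$ is a bounded definable curve, then its coordinates are eventually monotone, so $\|z'\|$ is integrable at $+\infty$.

\section{Finite length for time-dependent functions}\label{sec:length}
In this section, $F\colon[1,\infty)\times\R^n\to\R$ is of class $C^1$, $K\subset\R^n$ is a closed ball, and the restriction of $F$ to $[1,\infty)\times K$ is definable. All assertions are made for sufficiently large $\tau$.

\begin{lemma}\label{lem:speed}
Let $A\subset[1,\infty)\times Y$ be definable, where $Y\subset\R^\ell$ is bounded. Let $H$ be $C^1$ near $A$, with $H$, $\partial H$, and $\nabla H$ definable on $A$.
\begin{itemize}
\item[(i)] If $H$ is bounded on $A$, then $|\partial H|\le V(\tau)(1+\|\nabla H\|)$ on $A$ for some drift $V$.
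\item[(ii)] If $H=0$ on $A$, then $|\partial H|\le V(\tau)\|\nabla H\|$ on $A$ for some drift $V$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta\coloneqq1+\|\nabla H\|$ in case~(i) and $\beta\coloneqq\|\nabla H\|$ in case~(ii). Let $Q(\tau)\in[0,\infty]$ be the least constant such that $|\partial H|\le Q(\tau)\beta$ on the fiber of $A$ over $\tau$, with $Q(\tau)=\infty$ if there is none. We may assume that $Q>0$ for large $\tau$. Choose a definable curve $z(\tau)$ in the fibers along which $|\partial H|>\min\{Q/2,1\}\beta$, and set $h(\tau)\coloneqq H(\tau,z(\tau))$. Both $z$ and $h$ are bounded, so $W\coloneqq|h'|+\|z'\|+\tau^{-2}$ is a drift. In case~(ii) we have $h=0$. In both cases the chain rule gives
\begin{align*}
|\partial H|\le|h'|+\|\nabla H\|\,\|z'\|\le W\beta
\end{align*}
along the curve. Hence $\min\{Q/2,1\}<W$. Since $W\to0$, we can take $V=2W$.
\end{proof}

For $r\in F(\tau,K)$, we define the least slope on the level $r$ by
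\begin{align*}
\mu(\tau,r)\coloneqq\min\{\|\nabla F(\tau,x)\|;\ x\in K,\ F(\tau,x)=r\}.
\end{align*}

\begin{lemma}\label{lem:structure}
There are a constant $M>0$, a drift $V$, definable $C^1$ functions $r_0<\dots<r_J$ with $F(\tau,K)=[r_0(\tau),r_J(\tau)]$, and bounded definable $C^1$ functions $\Psi_j$ on the strips $D_j\coloneqq\{r_{j-1}(\tau)<r<r_j(\tau)\}$ with the following properties.
\begin{itemize}
\item[(i)] The function $\mu$ is positive and continuous on each $D_j$, and $\int_{r_0}^{r_J}dr/\mu(\tau,r)\le M$. In particular, $\{r;\,\mu(\tau,r)\le\eps\}$ has measure at most $M\eps$ for every $\eps>0$.
\item[(ii)] We have $\partial_r\Psi_j>0$. At points $x\in K$ with $(\tau,F(\tau,x))\in D_j$, the function $H_j(\tau,x)\coloneqq\Psi_j(\tau,F(\tau,x))$ satisfies $\|\nabla H_j\|\ge1$ and $|\partial H_j|\le V\|\nabla H_j\|$.
\item[(iii)] If $x,z\in K$ and $F(\tau,x)=F(\tau,z)$, then
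\begin{align}\label{samelevel}
|\partial F(\tau,x)-\partial F(\tau,z)|\le V(\tau)\big(\|\nabla F(\tau,x)\|+\|\nabla F(\tau,z)\|\big).
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
Choose a definable minimizer $z(\tau,r)$ in the definition of $\mu$. Two applications of cell decomposition give functions $r_j$ such that, on each $D_j$, the map $z$ is $C^1$ and every $\partial_rz_i$ has constant sign. Let $\Psi_j\coloneqq\sum_i\pm z_i$, with the signs chosen so that $\partial_r\Psi_j=\sum_i|\partial_rz_i|$. This function is bounded because $z\in K$. Differentiating $F(\tau,z(\tau,r))=r$ in $r$ yields $1\le\mu\,\partial_r\Psi_j$. This proves~(i) and $\|\nabla H_j\|\ge1$. The bound on $\partial H_j$ then follows from Lemma~\ref{lem:speed}(i). For~(iii), apply Lemma~\ref{lem:speed}(ii) to $F(\tau,x)-F(\tau,z)$ on its zero set in $[1,\infty)\times K\times K$. We take for $V$ the sum of the finitely many drifts obtained.
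\end{proof}

To treat flows and discrete methods together, we allow errors and downward jumps.

\begin{definition}\label{def:path}
A \emph{descent path with error} $e(t)\ge0$ is a map $(\tau,x)\colon[t_*,\infty)\to[1,\infty)\times K$ with the following properties. A sequence of times tending to infinity divides $[t_*,\infty)$ into intervals on which $\tau$ and $x$ are $C^1$ up to the endpoints. The function $\tau$ is continuous, nondecreasing, and unbounded. The curve $x$ may jump at the dividing times, but $F(\tau,x)$ does not increase at a jump. On each interval,
\begin{align}\label{path}
\|\dot x+\nabla F(\tau,x)\|\le\tfrac12v+e,\qquad\text{where}\quad v(t)\coloneqq\|\nabla F(\tau(t),x(t))\|.
\end{align}
\end{definition}

\noindent
Inequality~\eqref{path} implies
\begin{align}\label{descent}
\|\dot x\|\le\tfrac32v+e,\qquad\langle\nabla F,\dot x\rangle\le v\big(e-\tfrac12v\big).
\end{align}
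For any definable function $p$, Lemma~\ref{lem:speed}(ii) applied to $F-p$ therefore gives a drift $V_p$ such that
\begin{align}\label{level}
\frac{d}{dt}\big(F(\tau,x)-p(\tau)\big)\le v\big(V_p(\tau)\dot\tau+e-\tfrac12v\big)\qquad\text{whenever } F(\tau,x)=p(\tau).
\end{align}
Derivatives at dividing times are one-sided. Note also that $W(\tau)\dot\tau$ is integrable in $t$ for every drift $W$.

\begin{theorem}\label{thm:length}
Let $V$ be the drift of Lemma~\ref{lem:structure}, and let $(\tau,x)$ be a descent path with error $e$. Suppose that a positive definable function $\eps$ satisfies
\begin{align}\label{budget}
\max\{e(t),\,V(\tau(t))\dot\tau(t)\}\le\eps(\tau(t))\quad\text{for large }t,\qquad\int^\infty\eps(\tau(t))\,dt<\infty.
\end{align}
Then $\int_{t_*}^\infty\|\dot x\|\,dt<\infty$.
\end{theorem}

\begin{proof}
By~\eqref{descent}, it suffices to show that $v$ is integrable, and we may discard a bounded time interval. Refine the decomposition of Lemma~\ref{lem:structure} so that each strip $D=\{p(\tau)<r<q(\tau)\}$ lies in some $D_j$ and is either \emph{steep} ($\mu>8\eps$ on $D$) or \emph{flat} ($\mu\le8\eps$ on $D$). We integrate $v$ separately over the times at which $(\tau,F(\tau,x))$ lies in each of the finitely many graphs and strips.

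\emph{Step 1: graphs.} At almost every time at which $F=p$, the left-hand side of~\eqref{level} vanishes. At such times $v\le2V_p\dot\tau+2\eps$, which is integrable.

\emph{Step 2: steep strips.} Let $\Psi\coloneqq\Psi_j$ and $H\coloneqq H_j$. While $(\tau,F)\in D$, we have $v>8\eps$. Lemma~\ref{lem:structure}(ii), \eqref{descent}, and~\eqref{budget} give
\begin{align*}
\dot H\le\|\nabla H\|\big(V\dot\tau+e-\tfrac12v\big)\le\|\nabla H\|\big(2\eps-\tfrac12v\big)\le-\tfrac14v .
\end{align*}

\emph{Step 3: flat strips.} Let $\Psi(\tau,r)\coloneqq(r-p(\tau))/\eps(\tau)$ and $H\coloneqq\Psi(\tau,F)$. By Lemma~\ref{lem:structure}(i), $0<\Psi\le8M$ on $D$. On the set
\begin{align*}
A\coloneqq\{(\tau,z);\ z\in K,\ (\tau,F(\tau,z))\in D,\ \|\nabla F(\tau,z)\|\le8\eps(\tau)\}
\end{align*}
we have $\|\nabla H\|\le8$. Lemma~\ref{lem:speed}(i) thus gives a drift $W$ with $|\partial H|\le W$ on $A$.

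Now consider a time at which $(\tau,F(\tau,x))\in D$, and let $z$ be a point of least slope on the level of $x$. Then $(\tau,z)\in A$ and $\|\nabla F(\tau,z)\|\le v$. Since $x$ and $z$ lie on the same level, \eqref{samelevel} yields
\begin{align*}
\partial H(\tau,x)=\partial H(\tau,z)+\frac{\partial F(\tau,x)-\partial F(\tau,z)}{\eps}\le W+\frac{2Vv}{\eps}.
\end{align*}
The drift $W$ depends on $\eps$ and may be much larger than $V$, but it is not multiplied by $v$. From~\eqref{descent} and~\eqref{budget} we obtain
\begin{align*}
\dot H\le W\dot\tau+3v-\frac{v^2}{2\eps}\le W\dot\tau+8\eps-v .
\end{align*}

\emph{Step 4: summing over all visits.} For each strip $D$ we now have a bounded definable $C^1$ function $\Psi$ with $\partial_r\Psi>0$, and an integrable function $\iota(t)\ge0$, such that $\dot H\le\iota-v/4$ while $(\tau,F)\in D$. Let $\alpha(\tau)<\beta(\tau)$ be the limits of $\Psi(\tau,\cdot)$ at the two edges of $D$. They are bounded and definable, so they are eventually $C^1$ with integrable derivatives.

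For $\lambda\in(0,\frac12)$, put $\alpha_\lambda\coloneqq\alpha+\lambda(\beta-\alpha)$ and $\beta_\lambda\coloneqq\beta-\lambda(\beta-\alpha)$. Let $\Psi_\lambda$ equal $\min\{\max\{\Psi,\alpha_\lambda\},\beta_\lambda\}$ on $D$, equal $\alpha_\lambda$ for $r\le p$, and equal $\beta_\lambda$ for $r\ge q$. By the implicit function theorem, $\{\Psi=\alpha_\lambda\}$ and $\{\Psi=\beta_\lambda\}$ are $C^1$ graphs inside $D$. Hence $\Psi_\lambda$ is locally Lipschitz, and it is nondecreasing in $r$.

It follows that $h(t)\coloneqq\Psi_\lambda(\tau,F(\tau,x))$ is Lipschitz between dividing times and does not increase at jumps. On $O_\lambda\coloneqq\{t;\,\alpha_\lambda<h<\beta_\lambda\}$ we have $\dot h=\dot H$ almost everywhere. At almost every other time, $\dot h\le(|\alpha'|+|\beta'|)\dot\tau$. Integration gives
\begin{align*}
\frac14\int_{O_\lambda}v\,dt\le2\sup|\Psi|+\int\iota\,dt+\int\big(|\alpha'|+|\beta'|\big)\,d\tau .
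\end{align*}
The right-hand side is finite and independent of $\lambda$. As $\lambda\downarrow0$, the sets $O_\lambda$ increase to the set of all times spent in $D$. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:length}
Let $F$ be $C^1$ and definable on $[1,\infty)\times K$ for every closed ball $K$. Then every bounded solution of $\dot x=-\nabla F(t,x)$ on $[1,\infty)$ has finite length and hence converges.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:length} with $\tau(t)=t$, $e=0$, and $\eps=V$.
\end{proof}

\begin{remark}
Restricted analytic functions and the exponential function are definable in one o-minimal structure~\cite{DrMi96}. Thus, for analytic or semialgebraic data, bounded solutions of $\dot x=-\nabla\F(x;\gamma(t))$ converge for $\gamma(t)=\log t$, $t^a$, or $e^t$.
\end{remark}

\section{An exact criterion for penalty schedules}\label{sec:schedule}
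Penalty methods usually raise the parameter quickly and then keep it fixed for a long time. Such a schedule is not definable. To model it, fix $\theta>1$ and numbers $1\le R_k\le T_k<\infty$. Put $t_0\coloneqq0$, $t_{k+1}\coloneqq t_k+T_k$, and
\begin{align}\label{schedule}
\gamma(t)\coloneqq\theta^{\,k+\min\{1,\,(t-t_k)/R_k\}}\qquad(t_k\le t\le t_{k+1}).
\end{align}
A \emph{trajectory} is a solution of $\dot x=-\nabla\F(x;\gamma(t))$ on some half-line $[t_*,\infty)$. We apply Section~\ref{sec:length} with $\tau=\gamma$ and $F(\gamma,x)=\F(x;\gamma)$. The first lemma is needed only for very slow schedules.

\begin{lemma}\label{lem:loj}
Suppose that $F$ is semialgebraic, and take the objects of Lemma~\ref{lem:structure} to be semialgebraic. There are an integer $N\ge1$ and a rational $\nu\in(0,1)$ such that, for large $\gamma$, the intervals $|r-r_j(\gamma)|\le\gamma^{-N}$ are disjoint, and $\mu(\gamma,r)\ge|r-r_j(\gamma)|^\nu$ for all $r\in F(\gamma,K)$ in the $j$-th interval.
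\end{lemma}

\begin{proof}
Disjointness holds for large $N$, since each $r_j-r_{j-1}$ is positive and semialgebraic. Fix one side of $r_j$ that belongs to $F(\gamma,K)$, and let $\tilde\mu(\gamma,\rho)\coloneqq\mu(\gamma,r_j(\gamma)\pm\rho)$ for $0<\rho\le\gamma^{-N}$. This positive semialgebraic function satisfies a nontrivial polynomial equation in $(\gamma,\rho,\tilde\mu)$, which we keep fixed as $N$ increases.

At each point, the two largest monomials of the equation are comparable. If $N$ and $\gamma$ are large, they must contain different powers of $\tilde\mu$. Hence $\tilde\mu\asymp\gamma^a\rho^b$ at each point, with $(a,b)$ in a fixed finite set, and so $\log\tilde\mu/\log\rho=b+O(1/N)$. This ratio is continuous on a connected region, so for large $N$ only one value of $b$ occurs. Since $1/\tilde\mu$ is integrable in $\rho$, we have $b<1$. For large $N$ the ratio is therefore at most some rational $\nu\in(0,1)$, that is, $\tilde\mu\ge\rho^\nu$. Finally, take the largest $N$ and $\nu$ over all $j$ and both sides.
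\end{proof}

In the next example, the point slides around a circle until it meets a narrow barrier. A quick increase of $\gamma$ moves the barrier behind the point, which then starts another turn.

\begin{lemma}\label{lem:ratchet}
Let $q\ge1$ be odd, let $\kappa\coloneqq4q-1$, and let $N\ge13$ be an integer. Suppose that
\begin{align}\label{gap}
\liminf_{k\to\infty}R_k^{1/k}<\theta^{(N-9)/\kappa},\qquad\theta^{(N+2)/\kappa}<\limsup_{k\to\infty}T_k^{1/k}.
\end{align}
Then there is a semialgebraic $C^2$ function $f$ on $\R^2$ for which the problem with the single constraint $G(x)=(1-\|x\|^2)^q\ge0$ has a bounded trajectory that does not converge.
\end{lemma}

\begin{proof}
Let $s\coloneqq\|x\|^2-1$, let $\phi$ be the polar angle of $x$, and let $\psi\coloneqq\phi-\arctan s$. The functions $\sin\psi$ and $\cos\psi$ are semialgebraic and analytic for $x\ne0$. Define
\begin{align*}
f\coloneqq-s+E,\qquad E\coloneqq\frac{s^N\sin\psi}{1+s^4-\cos\psi}\quad(s\ne0),\qquad E\coloneqq0\quad(s=0),
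\end{align*}
where $E$ is multiplied by a semialgebraic $C^2$ cutoff near the origin. The denominator is at least $s^4$, so the derivatives of $E$ of order $i$ are $O(|s|^{N-4-4i})$ as $s\to0$. Hence $f$ is $C^2$. With $\sigma(t)\coloneqq(q\gamma(t))^{-1/\kappa}$, the flow for $s>0$ is
\begin{align}\label{polar}
\dot s=-4(1+s)\Big((s/\sigma)^\kappa-1+O(s^{N-8})\Big),\qquad
\dot\phi=\frac{s^N}{1+s}\cdot\frac{1-(1+s^4)\cos\psi}{(1+s^4-\cos\psi)^2}.
\end{align}

Fix $\eta>0$ with $(1+3\eta)\theta^{-1/\kappa}<1-3\eta$, and start at a late time $t_*$ from a point with $s=\sigma(t_*)$. For small $s>0$, we have $\dot s>0$ if $s\le(1-\eta)\sigma$, and $\dot s\le-2\eta$ if $s\ge(1+\eta)\sigma$. Since $\sigma$ is nonincreasing, the trajectory exists for all $t\ge t_*$ and satisfies $(1-\eta)\sigma(t)\le s(t)\le(1+\eta)\sigma(t_*)<\eta$. If $s(t)>(1+\eta)\sigma(t-1)$ for some $t\ge t_*+1$, then $s$ would exceed this level throughout $[t-1,t]$ and would have decreased by $2\eta$, which is impossible. Thus
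\begin{align*}
(1-\eta)\sigma(t)\le s(t)\le(1+\eta)\sigma(t-1)\qquad(t\ge t_*+1).
\end{align*}
As $R_k\ge1$, we have $\sigma(t-1)\asymp\sigma(t)$, and hence $s\asymp\sigma$.

Let $I(t)$ be the open interval $\big((1-3\eta)\sigma(t),\,(1+3\eta)\sigma(t-1)\big)$. For large $t$, if $\phi\notin I(t)+2\pi\mathbb Z$, then the distance from $\psi$ to $2\pi\mathbb Z$ is at least $\eta\sigma$. Therefore~\eqref{polar} gives
\begin{align}\label{angular}
|\dot\phi|\le C\sigma^{N-8}\quad\text{always},\qquad\dot\phi\ge c\,\sigma^{N+2}\quad\text{if }\phi\notin I(t)+2\pi\mathbb Z .
\end{align}
The second inequality of~\eqref{gap} implies $\int^\infty\sigma^{N+2}dt=\infty$, because stage $k$ contributes at least $cT_k\theta^{-k(N+2)/\kappa}$.

Suppose that the trajectory converges. Then a continuous determination of $\phi(t)$ converges. By~\eqref{angular}, $\phi(t)\in I(t)+2\pi\mathbb Z$ at arbitrarily large times, so we may assume that $\phi(t)\to0$. Both endpoints of $I(t)$ are nonincreasing, and $\dot\phi>0$ outside $I(t)$. Thus $\phi$ cannot leave $I(t)$ through the lower endpoint. If it left through the upper endpoint, it would increase from then on and could not tend to $0$. Hence $\phi(t)\in I(t)$ for all large $t$.

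Since $\sigma(t_k+R_k)=\theta^{-1/\kappa}\sigma(t_k)$, the choice of $\eta$ and~\eqref{angular} now yield
\begin{align*}
c\,\sigma(t_k)\le\phi(t_k)-\phi(t_k+R_k+1)\le C(R_k+1)\,\sigma(t_k)^{N-8}
\end{align*}
for all large $k$. This means $R_k\ge c\,\theta^{k(N-9)/\kappa}$, which contradicts the first inequality of~\eqref{gap}.
\end{proof}

\begin{theorem}\label{thm:criterion}
For the schedule~\eqref{schedule}, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\liminf_{k\to\infty}R_k^{1/k}=\limsup_{k\to\infty}T_k^{1/k}$, where the common value may be $\infty$;
\item[(ii)] for every problem~\eqref{NSDP} with semialgebraic $C^2$ data, every bounded trajectory has finite length;
\item[(iii)] for every problem~\eqref{NSDP} with semialgebraic $C^2$ data, every bounded trajectory converges.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). If (i) fails, then $1\le\liminf R_k^{1/k}<\limsup T_k^{1/k}$. For large odd $q$ there is then an $N\ge13$ satisfying~\eqref{gap}, and Lemma~\ref{lem:ratchet} shows that (iii) fails.

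It remains to derive (ii) from (i). We work in the structure of semialgebraic sets and fix a ball $K$ containing the trajectory, which is a descent path with $e=0$. In stage $k$ we have $\gamma\asymp\theta^k$ and $\dot\gamma\le\gamma\log\theta/R_k$.

\emph{Case 1: the common value is $\theta^a<\infty$.} Choose $\delta>0$ with $V(\gamma)=O(\gamma^{-1-\delta})$ and a rational $b\in(a,a+\delta)$. Then $V\dot\gamma\le C\gamma^{-\delta}/R_k\le\gamma^{-b}$ for large $k$, and $\int\gamma^{-b}dt\le\sum_kT_k\theta^{-kb}<\infty$. Theorem~\ref{thm:length} applies with $\eps(\gamma)=\gamma^{-b}$.

\emph{Case 2: the common value is $\infty$.} Now $\dot\gamma$ is eventually smaller than every power of $\gamma$. Take $N$ and $\nu$ from Lemma~\ref{lem:loj}. The gradient does not vanish on the compact set of $x\in K$ with $|F-r_j|\ge\gamma^{-N}$ for all $j$. Its least norm there is a semialgebraic function of $\gamma$, so it is bounded below by a power of $\gamma$. Hence, for each $p=r_j\pm\gamma^{-N}$, the right-hand side of~\eqref{level} is negative at late times with $F=p$, and the inequality $F\le p$ persists once it holds. The trajectory therefore eventually stays in one band $|F-r_j|\le\gamma^{-N}$ or between two consecutive bands. In the latter case, $\dot H_j\le\|\nabla H_j\|(V\dot\gamma-v)\le-v/2$ for the corresponding $j$, and the length is finite.

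In the former case, let $\rho\coloneqq F-r_j$, so that $\|\nabla F\|\ge|\rho|^\nu$ in the band. Where $\rho\ne0$, the function $|\rho|^{1-\nu}$ is bounded and its gradient has norm at least $1-\nu$. Applying Lemma~\ref{lem:speed}(i) to it, and Lemma~\ref{lem:speed}(ii) to $\rho$ where $\rho=0$, we obtain a drift $W$ with $|\partial\rho|\le W\|\nabla F\|$ throughout the band.

Let $I$ be the raising interval or the holding interval of a late stage $k$, and let $\omega>0$ be an upper bound for $W\dot\gamma$ on $I$. Put $\chi(\rho)\coloneqq\int_0^\rho dr/\max\{|r|^\nu,\omega\}$. Then
\begin{align*}
\frac{d}{dt}\chi(\rho)\le\chi'(\rho)\,v\,(\omega-v)\le\omega-v,
\end{align*}
because $\chi'(\rho)v\ge1$ if $v\ge\omega$, and $\chi'(\rho)v\le1$ if $v\le\omega$. Thus $\int_Iv\,dt\le\omega|I|+C\theta^{-kN(1-\nu)}$. On the holding interval, $\omega$ can be taken arbitrarily small. On the raising interval, $W=O(\gamma^{-1-\delta})$ for some $\delta>0$ allows $\omega|I|\le C\theta^{-k\delta}$. These bounds are summable over $k$.
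\end{proof}

The next result shows that the usual outer iterates can also diverge, even for polynomial data and a linear constraint. For $x=(s,u,w)\in\R^3$, consider
\begin{align}\label{polyprob}
\mathop{\rm minimize}\ -s+\Phi(s,u,w)\quad\text{subject to}\quad-s\ge0,\qquad
\Phi\coloneqq\big((u-3sw)^2-s^2\big)^2+\tfrac18s^2(u-2sw)^2 .
\end{align}
The solutions are the points $(0,0,w)$, and each has the unique multiplier $1$.

\begin{theorem}\label{thm:poly}
For problem~\eqref{polyprob}, let $\gamma_0$ be sufficiently large, and let $\gamma_k\coloneqq8^k\gamma_0$, $0<\delta_k\le\gamma_k^{-2}$, and $x_0\coloneqq(0,4\gamma_0^{-1/3},1)\in\mathcal S$. Let $x_{k+1}$ be any point on the solution of $\dot x=-\nabla\F(x;\gamma_k)$, $t\ge0$, starting at $x_k$ that satisfies
\begin{align}\label{test}
\|\nabla\F(x_{k+1};\gamma_k)\|\le\delta_k,\qquad\nabla^2\F(x_{k+1};\gamma_k)\succeq-\delta_kI .
\end{align}
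Such points exist, and $x_k-(0,0,(-1)^k)\to0$.
\end{theorem}

\begin{proof}
Fix $k$, put $\sigma\coloneqq\gamma_k^{-1/3}$, and write $s=\sigma S$ and $u=\sigma U$. Then $\F=\sigma\big(\frac14[S]_+^4-S\big)+\sigma^4\Phi(S,U,w)$, and the flow is
\begin{align*}
\dot S=-\sigma^{-1}\big([S]_+^3-1\big)-\sigma^2\Phi_S,\qquad\dot U=-\sigma^2\Phi_U,\qquad\dot w=-\sigma^4\Phi_w .
\end{align*}
Assume that initially $S\in[0,3]$ and $(U,w)$ lies in a small fixed neighborhood of $(4,1)$. This is true for $k=0$. All constants below are independent of $k$. Let $A\coloneqq U-3Sw$ and $B\coloneqq U-2Sw$.

For $0\le t\le1$, the variable $S$ stays in $[0,3]$, the pair $(U,w)$ moves by $O(\sigma^2)$, and $\frac{d}{dt}|S-1|\le-\sigma^{-1}|S-1|+O(\sigma^2)$. At $t=1$ we therefore have $S=1+O(\sigma^3)$ and $A>0$. Since $\Phi(1,4,1)=\frac12$, we have $\F\le-\frac34\sigma+\frac34\sigma^4$ at $t=1$, and hence for all $t\ge1$. This inequality forces $S=1+O(\sigma^{3/2})$ and $\Phi\le\frac34$. Consequently $A$, $B$, $U$, and $w$ are bounded and $|A|\ge\frac13$. By continuity, $A\ge\frac13$ for all $t\ge1$.

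A direct calculation gives
\begin{align*}
\Phi_U=4A(A^2-S^2)+\tfrac14S^2B,\qquad\Phi_w+3S\Phi_U=\tfrac14S^3B .
\end{align*}
A critical point in the region just described thus has $B=0$, $A=S$, and $S=1$. It is the global minimizer $(S,U,w)=(1,-2,-1)$. The bounded solution accumulates at this point, so~\eqref{test} holds at some time.

At any point of the solution satisfying~\eqref{test}, we have $\|\nabla\F\|\le\sigma^6$. Hence $S=1+O(\sigma^3)$, $B=O(\sigma^2)$, and $A(A^2-S^2)=O(\sigma^2)$. This cannot occur for $t\le1$, when $S\approx1$ implies $B\approx2$. Therefore $A\ge\frac13$, and $x_{k+1}$ has $(S,U,w)=(1,-2,-1)+O(\sigma^2)$.

In the next stage $\sigma$ is halved, so the new initial point is $(2,-4,-1)+O(\sigma^2)$. The problem is invariant under $(u,w)\mapsto(-u,-w)$, and the assertion follows by induction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:poly} uses warm starts, geometric growth of $\gamma$, and the stopping test of \cite[Algorithm~1]{Ya25}, with the gradient flow in place of the trust region solver. It is consistent with~\cite{Ya25}, since both accumulation points are solutions. It makes no assertion about Newton-type inner iterations.
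\end{remark}

\section{A penalty method converging to a second-order stationary point}\label{sec:method}
The preceding results suggest raising the parameter slightly at every step. Algorithm~\ref{algo} does so, and it uses the smoothness of $\F$ to test for negative curvature. The return to a known feasible point is adapted from~\cite{Ya25}.

\begin{algorithm}[ht]
\caption{(Single-loop penalty method)}\label{algo}
\begin{algorithmic}[1]
\State Choose $x_1\in\mathcal S$ and set $k\coloneqq1$. Write $t_k\coloneqq\sqrt k$, $\gamma_k\coloneqq t_k^{1/4}$, and $\F_k\coloneqq\F(\cdot;\gamma_k)$.
\State (Reset) If $\F_k(x_k)>f(x_1)+1$, set $\widehat x_k\coloneqq x_1$ and go to Step~5.
\State (Escape) If $\|\nabla\F_k(x_k)\|\le1/t_k$, compute a unit eigenvector $h_k$ for $\lambda_{\min}(\nabla^2\F_k(x_k))$ with $\langle\nabla\F_k(x_k),h_k\rangle\le0$. If, in addition, $\F_k(x_k+t_k^{-1/3}h_k)\le\F_k(x_k)-t_k^{-3/4}$, choose any $\widehat x_k$ with $\F_k(\widehat x_k)\le\F_k(x_k)-t_k^{-3/4}$ and go to Step~5.
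\State Set $\widehat x_k\coloneqq x_k$.
\State Set $x_{k+1}\coloneqq\widehat x_k-(t_{k+1}-t_k)\nabla\F_k(\widehat x_k)$, increase $k$ by one, and return to Step~2.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The method needs no Lipschitz constant or \L ojasiewicz exponent. An escape may use the trial point itself or the output of any descent solver started there. Since $\F_k(\widehat x_k)\le f(x_1)+1$ for all $k$, the sequence $\{\widehat x_k\}$ is bounded whenever $\{x;\,\F(x;\gamma)\le f(x_1)+1\}$ is bounded for some $\gamma$. The exponents are chosen for simplicity, and we make no claim of numerical efficiency.
\end{remark}

\begin{lemma}\label{lem:jumps}
Suppose that the data are tame and $C^2$, and that $\{\widehat x_k\}$ is bounded. Then $\sum_k\|x_{k+1}-\widehat x_k\|<\infty$, and only finitely many resets and escapes occur.
\end{lemma}

\begin{proof}
Let $F(t,x)\coloneqq\F(x;t^{1/4})$, $\tau(t)\coloneqq t$, and $x(t)\coloneqq\widehat x_k-(t-t_k)\nabla\F_k(\widehat x_k)$ for $t_k\le t<t_{k+1}$. Since $t_{k+1}-t_k\le1/t_k$ and $\|\nabla\F_k(\widehat x_k)\|\le Ct_k^{1/4}$, this curve lies in a ball $K$. At time $t_k$ it jumps from $x_k$ to $\widehat x_k$, which does not increase $F$. Between jumps,
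\begin{align*}
\|\dot x+\nabla F(t,x)\|\le\|\nabla\F_k(x)-\nabla\F_k(\widehat x_k)\|+(t^{1/4}-t_k^{1/4})\|\nabla\Pen(x)\|\le Ct^{-3/4}\|\dot x\|+Ct^{-7/4}.
\end{align*}
For large $t$, this implies~\eqref{path} with $e(t)=t^{-3/2}$. Theorem~\ref{thm:length} with $\eps=V+e$ proves the first assertion.

Let $B(t)\coloneqq\{F(t,x);\,x\in K,\ \|\nabla F(t,x)\|\le1/t\}$. By Lemma~\ref{lem:structure}(i), this compact set has measure at most $M/t$. Let $p$ be any definable function with $p(t)\notin B(t)$ for large $t$. At times when $F=p$ we have $v>1/t$, whereas $V_p+e=o(1/t)$. Hence the right-hand side of~\eqref{level} is negative for large $t$. Since jumps do not increase $F$, we conclude that
\begin{align}\label{barrier}
\text{if $F(t,x(t))\le p(t)$ at a sufficiently late time, then the same holds at all later times.}
\end{align}

Choose such a $p$ with $f(x_1)\le p(t)\le f(x_1)+1$. A reset gives $F=f(x_1)\le p$, so by~\eqref{barrier} a sufficiently late reset is the last one.

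For large $t$, the set $B(t)$ consists of a fixed finite number of intervals, possibly points, with definable left endpoints $a_i(t)$. Choose definable functions $p_i(t)\in[a_i(t)-2M/t,\,a_i(t))\setminus B(t)$. An escape at time $t$ starts from a value in one of these intervals, say the $i$-th. It ends at a value at most $a_i(t)+M/t-t^{-3/4}$, which is below $p_i(t)$ for large $t$. By~\eqref{barrier}, the value of $F$ never returns to the $i$-th interval. Thus each interval accounts for at most one sufficiently late escape.
\end{proof}

\begin{theorem}\label{thm:algo}
Suppose that $f$, $g$, and $G$ are tame and of class $C^3$, and that the sequence $\{\widehat x_k\}$ generated by Algorithm~\ref{algo} is bounded. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and the limit of $\{x_k\}$ is a feasible CAKKT2 point of~\eqref{NSDP}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:jumps}, $\widehat x_k=x_k$ for large $k$. The sequence therefore has finite length and converges to some $\bar x$. For large $k$ we have $\gamma_k\Pen(x_k)\le f(x_1)+1-f(x_k)$, so $\bar x\in\mathcal S$.

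The series $\sum_k(t_{k+1}-t_k)\|\nabla\F_k(x_k)\|$ converges, whereas $\sum_k(t_{k+1}-t_k)/t_k$ diverges. Hence $\|\nabla\F_k(x_k)\|\le1/t_k$ for all $k$ in an infinite set $\mathcal K$. For large $k\in\mathcal K$, the trial point in Step~3 is rejected. Near $\bar x$, the Hessian of $\F_k$ is Lipschitz with constant $Ct_k^{1/4}$, so Taylor's theorem gives
\begin{align*}
-t_k^{-3/4}<\tfrac12t_k^{-2/3}\lambda_{\min}(\nabla^2\F_k(x_k))+Ct_k^{1/4}t_k^{-1}.
\end{align*}
Thus $\lambda_{\min}(\nabla^2\F_k(x_k))\ge-Ct_k^{-1/12}$.

Finally, let $F$ and $K$ be as in the proof of Lemma~\ref{lem:jumps}. The function $F$ is bounded on the set $\{(t,x);\,x\in K,\ F(t,x)\le f(x_1)+1\}$. By Lemma~\ref{lem:speed}(i), there is a drift $W$ with $\partial F\le W(1+\|\nabla F\|)$ on this set. Since $\partial F=\frac14t^{-3/4}\Pen$, we obtain $\gamma_k\Pen(x_k)\le8t_kW(t_k)\to0$ along $\mathcal K$. Lemma~\ref{lem:source}, applied along $\mathcal K$, completes the proof.
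\end{proof}

\section{Conclusion}\label{sec:conclusion}
The finite-length theorem for tame gradient flows remains true under arbitrary definable time dependence. For stagewise penalty schedules it can fail, and for the schedules~\eqref{schedule} and semialgebraic $C^2$ data we have determined exactly when it holds. Raising the parameter gradually leads to a method that, for tame $C^3$ data, a feasible start, and bounded iterates, converges to a single CAKKT2 point without a CQ.

Two questions remain open. Our necessity proof uses semialgebraic $C^2$ objectives, and we do not know whether every schedule violating the criterion also fails on a polynomial problem. We also do not know the corresponding criterion for Newton-type inner solvers.

\begin{thebibliography}{99}
\bibitem{AbMaAn05} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.
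\bibitem{AnHaVi20} R. Andreani, G. Haeser, and D. S. Viana. Optimality conditions and global convergence for nonlinear semidefinite programming. \emph{Math. Program.}, 180:203--235, 2020.
\bibitem{AtCz10} H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{J. Differential Equations}, 248:1315--1344, 2010.
\bibitem{BoPa16} J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.}, 41:442--465, 2016.
\bibitem{BoSaTe18} J. Bolte, S. Sabach, and M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. \emph{Math. Oper. Res.}, 43:1210--1232, 2018.
\bibitem{CoCo02} R. Cominetti and M. Courdurier. Coupling general penalty schemes for convex programming with the steepest descent and the proximal point algorithm. \emph{SIAM J. Optim.}, 13:745--765, 2002.
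\bibitem{DaDr17} A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. \emph{Ann. Inst. Fourier}, 67:2201--2223, 2017.
\bibitem{DrMi96} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem{HuTa01} S.-Z. Huang and P. Tak\'a\v{c}. Convergence in gradient-like systems which are asymptotically autonomous and analytic. \emph{Nonlinear Anal.}, 46:675--698, 2001.
\bibitem{Ku98} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.
\bibitem{KuMoPa00} K. Kurdyka, T. Mostowski, and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.}, 152:763--792, 2000.
\bibitem{LiYaFu25} H. Li, Y. Yamakawa, and E. H. Fukuda. Second-order sequential optimality conditions for nonlinear semidefinite optimization problems. Preprint, 2025.
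\bibitem{LiDeWaWe26} B. Liu, K. Deng, Z. Wang, and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.
\bibitem{Lo84} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.
\bibitem{Re02} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.}, 361:57--265, 2002.
\bibitem{Sc24} S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.
\bibitem{Sy85} J. Sylvester. On the differentiability of $O(n)$ invariant functions of symmetric matrices. \emph{Duke Math. J.}, 52:475--483, 1985.
\bibitem{Ta26} M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L ojasiewicz framework. arXiv:2609.28306, 2026.
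\bibitem{Ya25} Y. Yamakawa. A twice continuously differentiable penalty function for nonlinear semidefinite programming problems and its application. arXiv preprint, September 2025.
\end{thebibliography}

\end{document}
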